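# Can an Integrate-and-Fire Neuron Learn from Spike Timing Everything It Can Implement?

Claude

*Autonomous unpublished manuscript*

A perceptron can learn every map that it can implement. Legenstein, Naeger, and Maass asked whether spike-timing-dependent plasticity (STDP) gives a spiking neuron the same ability. We prove such a theorem for the deterministic leaky integrate-and-fire neuron with instantaneous synapses. The rule applies STDP to the spikes of a teacher and reversed STDP to the neuron's own spikes, and it adapts the threshold. The neuron runs freely and is never clamped or restarted. For Poisson inputs with arbitrary rates and arbitrary instantaneous correlations, we show that the frequency of output errors tends to zero almost surely. This holds from every initial condition, for every real target weight vector, and for all but finitely many target thresholds. Under a nondegeneracy condition, the weights converge to those of the target. For arbitrary causal teachers we obtain a regret bound that is polynomial in the number of synapses. No mean-field, diffusion, or linear-response approximation is used. The proofs rest on an exact variational principle: among all causal spike trains, the output of an integrate-and-fire neuron maximizes a long-run reward that is affine in its weights. It follows that the statistics collected by STDP are subgradients of a convex function and that, together with the firing rate, they determine a nondegenerate neuron. Two counterexamples show that the convergence theorem fails for worst-case inputs and for all synapse-local spike-timing rules with a clamped output.

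## 1 Introduction

Legenstein, Naeger, and Maass (2005) looked for a spiking counterpart of the perceptron convergence theorem (Rosenblatt, 1962). They studied STDP with the output clamped to a teacher. For the mean weight drift of a linear Poisson neuron, they characterized the learnable binary weight vectors and found that input correlations can make a target unlearnable. Integrate-and-fire neurons were treated by simulation, because no formula for their input-output correlations was available. The authors also identified what STDP lacks in comparison with the perceptron rule: it does not respond to unwanted spikes.

The natural repair is to apply STDP with reversed sign to the neuron's own spikes. This is the remote supervised method, or ReSuMe (Ponulak & Kasiński, 2010). Its analysis meets a well-known obstacle. Each missing or superfluous spike is also a missing or superfluous reset. It distorts the membrane potential, so later weight changes can point in the wrong direction (see Albers, Westkott, & Pawelzik, 2016). To our knowledge, convergence of ReSuMe has been proved only for one input spike and one target spike (Ponulak, 2006).

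Other approaches avoid this obstacle. Memmesheimer, Rubin, Ölveczky, and Sompolinsky (2014) reduce the learning of spike times to a perceptron problem, by imposing resets at the desired times or by ending a trial at its first error. Rubin and Sompolinsky (2022) develop a maximal-margin version. Albers, Westkott, and Pawelzik (2013) realize the perceptron rule by combining plasticity with hyperpolarization. For stochastic neurons, one can maximize the likelihood of the teacher's spike train, again with resets at the teacher's spikes (Paninski, Pillow, & Simoncelli, 2004; Pfister, Toyoizumi, Barber, & Gerstner, 2006).

We show in this article that for Poisson input the obstacle need not be avoided. Misleading updates do occur, but an exact identity shows that they cannot outweigh the useful ones in the long run. The resulting theorem holds for the nonlinear neuron, for real weights of both signs, and for the actual stochastic learning process. It needs no learnability criterion on the correlation matrix.

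Several of our ideas have precedents. Chow (1961) proved that a threshold gate is determined by its mean output and its input-output correlations, using the fact that it maximizes the expectation of $y(\mathbf w\cdot\mathbf x-\theta)$. Balduzzi and Besserve (2012) connected this reward to STDP in the limit of vanishing time constants. Our variational principle extends it to neurons with memory and reset. Boerlin, Machens, and Denève (2013) derive integrate-and-fire dynamics from a different principle, the greedy reduction of a coding error. Choosing a price that makes a given threshold optimal is the idea of Whittle's (1988) index. Imitating a controller by matching the features in which its reward is linear is due to Abbeel and Ng (2004). We also use Zinkevich's (2003) analysis of online gradient descent and the Poisson-equation method of stochastic approximation (Benveniste, Métivier, & Priouret, 1990).

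Section 2 specifies the models, and section 3 gives the counterexamples. We prove the variational principle in section 4 and the learning theorems in section 5. Section 6 extends them to noisy neurons.

## 2 Models for Inputs, Neurons, and Plasticity

The input is a sequence of independent, identically distributed events $(\alpha_k,\boldsymbol\xi_k)$, $k=1,2,\dots$. The bounded vector $\boldsymbol\xi_k\in\mathbb R^n$ is the input to the $n$ synapses. The number $\alpha_k\in[0,1]$ is the factor by which the membrane potential has decayed since the previous event. We assume

$$\lambda:=1-E\alpha_k>0 .$$

We speak of *Poisson input* if the events occur at the times $t_k$ of a Poisson process of rate $\Lambda$, the *volleys* $\boldsymbol\xi_k\in\{0,1\}^n$ are independent of these times, and $\alpha_k=e^{-(t_k-t_{k-1})/\tau}$. Here $\tau$ is the membrane time constant. In this case $P(\alpha_k\le\epsilon)=\epsilon^{\Lambda\tau}$ and $1/\lambda=1+\Lambda\tau$. The distribution of the volleys is arbitrary, so the input trains may have any rates and instantaneous correlations of any order. A volley is *possible* if it has positive probability. A constant $\alpha_k$ gives the usual discrete-time model instead.

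A neuron with parameters $p=(\mathbf w,\theta)$ starts at $V_0^+=0$ and obeys

$$V_k=\alpha_kV_{k-1}^++\mathbf w\cdot\boldsymbol\xi_k,\qquad y_k=\mathbf 1[V_k\ge\theta],\qquad V_k^+=\begin{cases}R(V_k),&y_k=1\\ V_k,&y_k=0.\end{cases}\tag{2.1}$$

The reset $R(v)=av-\rho$ is fixed. We treat both standard choices: reset to a fixed potential ($a=0$, $\rho\in\mathbb R$) and reset by subtraction ($a=1$, $\rho\ge0$). For Poisson input and $\theta>0$, equation 2.1 describes the continuous-time neuron exactly, with the convention that each event causes at most one spike.

Let $\mathcal F_k$ denote the history up to event $k$. It may contain further randomness, provided that event $k$ is independent of $\mathcal F_{k-1}$. A *spike train* is any sequence $y_k\in\{0,1\}$ with $y_k$ measurable with respect to $\mathcal F_k$. It defines a presynaptic and a postsynaptic trace, both initially zero:

$$\mathbf x_k=\alpha_k\mathbf x_{k-1}^++\boldsymbol\xi_k,\quad z_k=\alpha_kz_{k-1}^+,\quad(\mathbf x_k^+,z_k^+)=\begin{cases}(a\mathbf x_k,\ az_k+1),&y_k=1\\(\mathbf x_k,\ z_k),&y_k=0.\end{cases}$$

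A neuron that is forced to emit $y$ has the potential

$$V_k(\mathbf w,y)=\mathbf w\cdot\mathbf x_k-\rho z_k.\tag{2.2}$$

We say that $y$ *violates* $p$ at event $k$ if $y_k\ne\mathbf 1[V_k(\mathbf w,y)\ge\theta]$. The size of the violation is the perceptron loss

$$\ell_k(p,y)=\big((1-2y_k)(V_k(\mathbf w,y)-\theta)\big)_+,$$

which is convex in $p$.

The learner obeys equation 2.1 with its current parameters $p_k=(\mathbf w_k,\theta_k)$. We write $v_k$ for its potential, $y$ for its output, and $y^*$ for the spike train of the teacher. The corresponding presynaptic traces are $\mathbf x_k$ and $\mathbf x_k^*$. With $e_k=y_k^*-y_k$, the learning rule is

$$\begin{aligned}\boldsymbol\Delta_k&=y_k^*\mathbf x_k^*-y_k\mathbf x_k-W_-\zeta_k\boldsymbol\xi_k+e_k\mathbf b,\\ \mathbf w_{k+1}&=\Pi(\mathbf w_k+\eta_k\boldsymbol\Delta_k),\qquad\theta_{k+1}=\theta_k-\gamma_ke_k.\end{aligned}\tag{2.3}$$

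Here $\zeta_1=0$ and $\zeta_k=\beta_k(\zeta_{k-1}+e_{k-1})$, where $\beta_k=\alpha_k^{\tau/\tau_-}$. The map $\Pi$ clips the weights to a product $\mathcal W$ of compact intervals, which may enforce the signs of the synapses. The initial values $\mathbf w_1\in\mathcal W$ and $\theta_1$ are arbitrary. The learning rates are

$$\eta_k=\eta k^{-s},\qquad\gamma_k=\gamma k^{-1/3},\qquad\eta,\gamma>0,\quad\tfrac23<s<1.$$

For $a=1$, the weight change is that of ReSuMe. The exponential STDP window is summed over all spike pairs, with a positive sign for the teacher's spikes and a negative sign for the learner's. An input spike counts as preceding an output spike at the same event. For $a=0$, the causal half of the window pairs each input spike only with the next spike of the output train in question.

The time constant of the causal half equals that of the membrane. This is why the STDP trace appears in equation 2.2. The amplitude $W_-$ and the time constant $\tau_-$ of the other half are arbitrary, and so is the non-Hebbian term $\mathbf b\in\mathbb R^n$. The rule never reads the membrane potential.

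Throughout, $B\ge2$ is an upper bound for the Euclidean norms of $\boldsymbol\xi_k$, $\mathbf b$, and all vectors in $\mathcal W$. It also bounds $|\rho|$, $|\theta_1|$, $|W_-|$, $\tau_-/\tau$, $\eta^{\pm1}$, $\gamma^{\pm1}$, and the absolute value of the target or comparison threshold.

## 3 The Perceptron Rule and Two Counterexamples

If all $\alpha_k$ vanish and $\mathbf b=0$, rule 2.3 is the perceptron rule. Once the neuron has memory, the worst-case guarantee of that rule is lost.

**Proposition 1.** *There are a periodic input, a target neuron, and an initial condition for which rule 2.3, with $W_-=0$, $\mathbf b=0$, and all sufficiently small $\eta,\gamma$, never produces a correct spike.*

**Proof.** Let $a=1$, $\rho=6$, and $\theta^*=\theta_1=5/4$. Let $\mathbf w^*=(1,\frac12,1)$ and $\mathbf w_1=(\frac12,1,1)$ lie in the interior of $\mathcal W$. Two episodes $i=1,2$ alternate. Episode $i$ has three events with decay factors $0,\frac12,\frac13$. Synapse $i$ is active at all three events, and synapse 3 at the last.

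For the neuron whose $i$th weight is $1$, the potentials are $1,\frac32,\frac12$, and it fires at the second event. For the other neuron they are $\frac12,\frac34,\frac74$, and it fires at the third. The trace of synapse $i$ is $\frac32$ at both of these events. Hence the $\boldsymbol\Delta_k$ sum to $(0,0,-1)$ in episode 1 and to $(0,0,1)$ in episode 2. The $e_k$ sum to zero in each episode.

As long as this firing pattern persists, summation by parts gives $|p_k-p_1|=O(\eta+\gamma)$, uniformly in $k$. All the listed potentials are at least $\frac14$ away from the threshold. By induction, the pattern persists forever if $\eta$ and $\gamma$ are small. ∎

Thus the randomness of the input has to be used. But randomness does not rescue teacher forcing. Call a rule *clamped and local* if each weight at time $t$ is a function of its initial value, its own input train, and the teacher's train, with the same function at all synapses of the same type. Clamped STDP with hard or soft weight bounds has this form.

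**Proposition 2.** *There are a Poisson input and a target such that, from equal initial weights, every clamped and local rule fails with probability at least $1/2$ to converge to weights that implement the target for any threshold.*

**Proof.** Let $a=\rho=0$, $\theta^*=\frac12$, and $\mathbf w^*=(1,-1,0)$, where synapses 2 and 3 are of the same type. Let the volleys $(1,0,0)$, $(1,1,0)$, $(0,0,1)$ be equally likely. The target fires exactly at volleys of the first kind. Inputs 2 and 3 are therefore Poisson trains of equal rate, each independent of the teacher's train. So the trajectories of the weights $w^{(2)}$ and $w^{(3)}$ have the same distribution.

Any solution satisfies $w^{(1)}\ge\theta>w^{(1)}+w^{(2)}$, and hence $w^{(2)}<0$. It also satisfies $w^{(3)}\ge0$, since otherwise a rapid burst at synapse 3 would suppress a required spike. The probabilities that $w^{(2)}$ has a negative limit and that $w^{(3)}$ has a nonnegative limit sum to at most 1. Both events therefore occur together with probability at most $1/2$. ∎

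## 4 Theoretical Results on the Neuron: A Variational Principle

Suppose that a neuron may fire whenever it likes. For each spike it receives its current potential as a reward, pays a fixed price, and is reset. The next theorem says that every integrate-and-fire neuron plays this game optimally, for a suitable price.

**Theorem 1.** *For every $p=(\mathbf w,\theta)$, there are numbers $g_p,c_p$ and a $(1/\lambda)$-Lipschitz function $h_p$ with the following property. Let $H_p(v)=E\,h_p(\alpha_1v+\mathbf w\cdot\boldsymbol\xi_1)$. For $v\in\mathbb R$ and $y\in\{0,1\}$, let $v^+=R(v)$ if $y=1$ and $v^+=v$ otherwise. Then*

$$y(v-g_p)=c_p+h_p(v)-H_p(v^+)-d_p(v,y),\tag{4.1}$$

*where*

$$\lambda\big((1-2y)(v-\theta)\big)_+\le d_p(v,y)\le\big((1-2y)(v-\theta)\big)_+.\tag{4.2}$$

*Consequently, with $d_k(p,y)=d_p(V_k(\mathbf w,y),y_k)$, every spike train $y$ satisfies*

$$E\sum_{k\le K}y_k\big(V_k(\mathbf w,y)-g_p\big)=c_pK-E\sum_{k\le K}d_k(p,y)+O(1),\tag{4.3}$$

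*uniformly in $y$ and $K$.*

The neuron's own output has $d_k=0$ and earns the maximal reward $c_p$ per event. Every other spike train falls short by an amount comparable to its perceptron loss. In general, the price $g_p$ differs from the threshold, because a reset affects later rewards.

For the proof, start the neuron at an event $t=0$ with potential $v$, so that it may fire at once. For $a=1$, let $N_t(p,v)$ be the number of its spikes at events $0,\dots,t$. For $a=0$, let $N_t(p,v)$ count only the first spike. Put $A_0=1$, $A_t=\alpha_1\cdots\alpha_t$, and

$$U_t(p,v)=A_tv+\sum_{j=1}^t\alpha_{j+1}\cdots\alpha_t\,\mathbf w\cdot\boldsymbol\xi_j-\theta.$$

This is the potential without resets, measured from the threshold.

**Lemma 1.** *Fix the input, and let $U,N$ and $U',N'$ belong to $(p,v)$ and $(p',v')$. If $U_j'\ge U_j$ for all $j\le t$, then $N_t'\ge N_t$. If $a=1$ and $U_j'\ge U_j-\rho A_j$ for all $j\le t$, then $N_t'+1\ge N_t$.*

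**Proof.** For $a=0$ we have $N_t=\mathbf 1[\max_{j\le t}U_j\ge0]$, and the claim is clear.

For $a=1$, the neuron fires at $j$ if and only if $U_j\ge\rho z_j$. Suppose that $j\le t$ is the first event with $N_j>N_j'$. Before $j$, both neurons have fired equally often, and each spike of the primed neuron came no later than the corresponding spike of the other. Hence $z_j'\le z_j$. So the primed neuron also fires at $j$, a contradiction.

For the second claim, give the primed neuron a fictitious spike just before event 0. It adds $A_j$ to $z_j'$, and we compensate by adding $\rho A_j$ to $U_j'$. The same argument now applies. ∎

**Proof of Theorem 1.** We omit the index $p$. Define the discounted spike count

$$\psi(v)=E\sum_{t\ge0}A_t(N_t-N_{t-1})=\lambda\sum_{t\ge0}E[A_tN_t],\tag{4.4}$$

where $N_{-1}=0$. The second form follows by summation by parts, since $\alpha_{t+1}$ is independent of $A_tN_t$.

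We have $0\le\psi\le1/\lambda$, and $\psi$ is nondecreasing by lemma 1. If $a=0$, then $\psi\le1$. If $a=1$, lemma 1 and $\lambda\sum_tEA_t=1$ give $\psi(v)-\psi(v')\le1$ whenever $0\le v-v'\le\rho$. In both cases, the function $\varphi(v)=E[\alpha_1\psi(\alpha_1v+\mathbf w\cdot\boldsymbol\xi_1)]$ therefore satisfies

$$0\le\varphi(v)-a\varphi(R(v))\le1-\lambda.\tag{4.5}$$

Conditioning on event 1 gives

$$\psi(v)=\begin{cases}\varphi(v),&v<\theta\\1+a\varphi(R(v)),&v\ge\theta.\end{cases}\tag{4.6}$$

Set $h(v)=\int_0^v\psi$. By Fubini's theorem, $H$ is a primitive of $\varphi$. Define

$$c=H(\theta)-h(\theta),\qquad g=\theta+H(R(\theta))-H(\theta),$$

$$D(v)=v-g+H(R(v))-H(v).$$

Then $D(\theta)=0$. By equation 4.5, $D'=1+a\,\varphi\circ R-\varphi$ lies in $[\lambda,1]$ almost everywhere.

The function $c+h-H$ also vanishes at $\theta$. By equation 4.6, its derivative is $0$ below $\theta$ and $D'$ above $\theta$. Therefore $c+h-H=D_+$, and

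$$y(v-g)+H(v^+)=H(v)+yD(v)=c+h(v)-\big((1-2y)D(v)\big)_+.$$

This is equation 4.1 with $d(v,y)=((1-2y)D(v))_+$. The bounds on $D'$ give equation 4.2.

Finally, $E[h(V_k)\mid\mathcal F_{k-1}]=H(V_{k-1}^+)$ for every spike train. After taking expectations, the terms in $h$ and $H$ telescope to $H(0)-EH(V_K^+)$. This is bounded, because $H$ is Lipschitz and $E|V_K^+|\le(B|\mathbf w|+B)/\lambda$. ∎

The averages on which STDP acts are

$$\boldsymbol\chi_K(y)=\frac1KE\sum_{k\le K}y_k\mathbf x_k,\qquad\nu_K(y)=\frac1KE\sum_{k\le K}y_k.$$

We still have no closed formula for them, but theorem 1 reveals their structure.

**Corollary 1.** *There is a convex function $\Phi$ on $\mathbb R^{n+1}$ such that, for every neuron $p$ with output $y^p$, each limit point of $(\boldsymbol\chi_K(y^p),-\nu_K(y^p))$ is a subgradient of $\Phi$ at $(\mathbf w,g_p)$.*

**Proof.** Let

$$\Phi(\mathbf w,g)=\limsup_{K\to\infty}\ \sup_y\frac1KE\sum_{k\le K}y_k\big(V_k(\mathbf w,y)-g\big).$$

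By equation 2.2, the expectation is affine in $(\mathbf w,g)$, so $\Phi$ is convex. Theorem 1 gives $\Phi(\mathbf w,g_p)=c_p$. Choosing $y=y^p$ gives $\Phi(\mathbf w',g')\ge c_p+(\mathbf w'-\mathbf w)\cdot\boldsymbol\chi-(g'-g_p)\nu$ for each limit point $(\boldsymbol\chi,-\nu)$. ∎

## 5 Theoretical Results on Supervised Learning

The convexity in corollary 1 refers to the price $g_p$, which the neuron does not know and which changes with the weights. We will see that the faster adaptation of the threshold makes the price drop out of the analysis.

For a random variable $Z$ depending on $K\ge2$, we write $Z=\tilde O(t)$ if

$$(E|Z|^r)^{1/r}\le C_r\,(B\lambda^{-1}\log K)^C\,t\qquad\text{for all }r\ge1.$$

Here and below, $C$ denotes an absolute constant, and $C_r$ depends only on $r$. Such bounds can be added and multiplied. By Burkholder's inequality, a sum of $K$ martingale differences that are uniformly $\tilde O(1)$ is $\tilde O(K^{1/2})$. By the Borel-Cantelli lemma, $Z_K=\tilde O(K^c)$ implies $|Z_K|\le K^{c+o(1)}$ almost surely.

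**5.1 Arbitrary Teachers.** We first assume nothing about the teacher except causality.

**Theorem 2.** *For every teacher spike train $y^*$ and every $q=(\mathbf u,\vartheta)$ with $\mathbf u\in\mathcal W$ and $|\vartheta|\le B$, rule 2.3 satisfies*

$$\lambda\sum_{k\le K}\big[\ell_k(p_k,y^*)+\ell_k(q,y)\big]\le\sum_{k\le K}\ell_k(q,y^*)+\tilde O(K^s).$$

Suppose that some neuron $q$ fits the teacher well. The first term on the left then says that the learner's parameters fit the teacher too. The second says that the spikes the learner actually emits, with its own resets, nearly obey the firing rule of $q$.

We need some routine bounds, which are proved in appendix A. Up to event $K+1$, the maxima of all traces, potentials, thresholds, and $|\boldsymbol\Delta_k|$ are $\tilde O(1)$. Call a function $f$ *tame* if, for all $r\ge1$ and all arguments of norm at most $r$,

$$|f(p)|\le Q,\qquad|f(p)-f(p')|\le Q\,(|p-p'|+K^{-2}),\qquad Q=C(rB\lambda^{-1}\log K)^C.$$

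Although spike trains depend discontinuously on $p$, the functions $(p,v)\mapsto H_p(v)$ and $p\mapsto g_p$ are tame.

**Lemma 2.** *For every spike train $y'$,*

$$\sum_{k\le K}\Big[y_k'\big(V_k(\mathbf w_k,y')-g_{p_k}\big)+d_k(p_k,y')-c_{p_k}\Big]=\tilde O(K^{2/3}).$$

*The same holds with the constant sequence $q$ in place of $p_k$.*

**Proof.** Using the traces of $y'$, put

$$V_k=V_k(\mathbf w_k,y'),\quad V_k^+=\mathbf w_k\cdot\mathbf x_k^+-\rho z_k^+,\quad\hat V_k=\mathbf w_k\cdot\mathbf x_{k-1}^+-\rho z_{k-1}^+.$$

By equation 4.1, the $k$th summand equals

$$\big[h_{p_k}(V_k)-H_{p_k}(\hat V_k)\big]+\big[H_{p_k}(\hat V_k)-H_{p_k}(V_k^+)\big].$$

We have $V_k=\alpha_k\hat V_k+\mathbf w_k\cdot\boldsymbol\xi_k$, and $p_k$ and $\hat V_k$ are $\mathcal F_{k-1}$-measurable. The first brackets are therefore martingale differences, with sum $\tilde O(K^{1/2})$.

Apart from two boundary terms of size $\tilde O(1)$, the second brackets regroup into the differences $H_{p_{k+1}}(\hat V_{k+1})-H_{p_k}(V_k^+)$. By tameness, each is $\tilde O(k^{-1/3})$. For constant parameters, these differences vanish. ∎

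The next lemma explains the role of the threshold. The errors $e_k$ average out when weighted by any tame function of the parameters.

**Lemma 3.** *For every tame $f$, we have $\sum_{k\le K}f(p_k)e_k=\tilde O(K^{2/3})$.*

**Proof.** Let $F(\mathbf w,\theta)=\int_0^\theta f(\mathbf w,t)\,dt$. Changing first the threshold and then the weights gives

$$F(p_{k+1})-F(p_k)=-\gamma_ke_kf(p_k)+\tilde O(k^{-2/3})+\tilde O(k^{-s}).$$

Since $s>2/3$,

$$e_kf(p_k)=\frac{F(p_k)-F(p_{k+1})}{\gamma_k}+\tilde O(k^{-1/3}).$$

By summation by parts, the fractions sum to $\tilde O(K^{1/3})$. The remainders sum to $\tilde O(K^{2/3})$. ∎

**Proof of Theorem 2.** Apply lemma 2 to the four pairs $(p_k,y^*)$, $(p_k,y)$, $(q,y^*)$, $(q,y)$, and add the results with signs $+,-,-,+$. The terms $c_{p_k}$ and $c_q$ cancel, and so do the reset terms $\rho y_kz_k$ and $\rho y_k^*z_k^*$. What remains is

$$\begin{aligned}\sum_{k\le K}\Big[&(\mathbf w_k-\mathbf u)\cdot(y_k^*\mathbf x_k^*-y_k\mathbf x_k)-(g_{p_k}-g_q)e_k\\&+d_k(p_k,y^*)-d_k(p_k,y)-d_k(q,y^*)+d_k(q,y)\Big]=\tilde O(K^{2/3}).\end{aligned}\tag{5.1}$$

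By lemma 3, the sum of $(g_{p_k}-g_q)e_k$ is $\tilde O(K^{2/3})$. We show that three further sums are equally small.

*The learner's loss on its own output.* The learner fires according to $v_k$. Hence $d_k(p_k,y)\le|\delta_k|$, where $\delta_k=v_k-V_k(\mathbf w_k,y)$. We have $\delta_1=0$ and

$$|\delta_{k+1}|\le\alpha_{k+1}\big(|\delta_k|+|\mathbf w_{k+1}-\mathbf w_k|\,|\mathbf x_k|\big).$$

The factor $\alpha_{k+1}$ is independent of the parenthesis and has $L^r$ norm at most $1-\lambda/r$. Taking $L^r$ norms and summing gives $\sum_{k\le K}|\delta_k|=\tilde O(K^{1/3})$.

*The non-Hebbian term.* The sum of $(\mathbf w_k-\mathbf u)\cdot\mathbf b\,e_k$ is $\tilde O(K^{2/3})$ by lemma 3.

*The acausal half of the window.* Put $\omega_0=0$ and $\omega_k=\zeta_k+e_k$, so that $\zeta_k=\beta_k\omega_{k-1}$. Let

$$f(p)=\frac{(\mathbf w-\mathbf u)\cdot E[\beta_1\boldsymbol\xi_1]}{1-E\beta_1}.$$

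This function is tame, since $1-E\beta_1\ge\lambda/B$ (see appendix A). Given $\mathcal F_{k-1}$, the quantity $(\mathbf w_k-\mathbf u)\cdot\boldsymbol\xi_k\zeta_k$ has the same expectation as

$$f(p_k)(1-\beta_k)\omega_{k-1}=f(p_k)e_k+f(p_k)(\omega_{k-1}-\omega_k).$$

The differences between the two quantities therefore sum to $\tilde O(K^{1/2})$. On the right, the first terms sum to $\tilde O(K^{2/3})$ by lemma 3. The second terms sum to $\tilde O(K^{1/3})$ by summation by parts.

Equation 5.1 thus becomes

$$\Gamma_K:=\sum_{k\le K}\Big[(\mathbf w_k-\mathbf u)\cdot\boldsymbol\Delta_k+d_k(p_k,y^*)+d_k(q,y)-d_k(q,y^*)\Big]=\tilde O(K^{2/3}).\tag{5.2}$$

We finish as in the proof for the perceptron. Clipping does not increase the distance to $\mathbf u$, so

$$|\mathbf w_{k+1}-\mathbf u|^2\le|\mathbf w_k-\mathbf u|^2+2\eta_k(\mathbf w_k-\mathbf u)\cdot\boldsymbol\Delta_k+\eta_k^2|\boldsymbol\Delta_k|^2.\tag{5.3}$$

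Dividing by $2\eta_k$ and summing by parts gives

$$-\sum_{k\le K}(\mathbf w_k-\mathbf u)\cdot\boldsymbol\Delta_k\le\frac{2B^2}{\eta_K}+\frac12\sum_{k\le K}\eta_k|\boldsymbol\Delta_k|^2=\tilde O(K^s).$$

Insert this into equation 5.2 and use $\lambda\ell_k\le d_k\le\ell_k$. ∎

**5.2 Convergence for Poisson Input.** Now let the input be Poisson, and let $y^*$ be the output of a neuron $p^*=(\mathbf w^*,\theta^*)$ with $\mathbf w^*\in\mathcal W$. We assume

$$m:=\min\{|\theta^*-\mathbf w^*\cdot\boldsymbol\xi|:\boldsymbol\xi\text{ possible}\}>0.$$

For given weights, this excludes only finitely many thresholds. It is not a margin assumption on the potential, which may come arbitrarily close to $\theta^*$.

Different weights can implement the same transformation. For example, if $\rho=0$, the parameters can be rescaled freely. Convergence to $\mathbf w^*$ itself therefore requires a further condition.

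**Definition 1.** *The target is nondegenerate if $\rho\ne0$, the possible volleys span $\mathbb R^n$, and the maximum of $\mathbf w^*\cdot\boldsymbol\xi$ over the possible volleys lies strictly between $0$ and $\theta^*$.*

The last condition says that some volley is excitatory but none fires the neuron from rest. The following theorem is our main result.

**Theorem 3.** *For every Poisson input, every target with $m>0$, and every initial condition, rule 2.3 has the following properties.*

*(i) The expected number of events $k\le K$ at which the learner's output violates $p^*$ is at most*

$$C\,m^{-1/2}\big(B(1+\Lambda\tau)\log K\big)^C\,K^{(1+s)/2}.$$

*(ii) Almost surely, the number of events $k\le K$ with $y_k\ne y_k^*$ is at most $K^{(1+s)/2+o(1)}$. In particular, their frequency tends to zero.*

*(iii) If the target is nondegenerate, then almost surely $\mathbf w_k\to\mathbf w^*$ and $K^{-1}\sum_{k\le K}|\theta_k-\theta^*|\to0$.*

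Suppose that the weight and the rate of each synapse are bounded, as are the other constants of the rule. Then $B=O(\sqrt n)$ and $\Lambda=O(n)$. By part i, the expected frequency of violations falls below $\epsilon$ after a time polynomial in $n$, $1/m$, and $1/\epsilon$. Part ii also accounts for the time that the two neurons need to resynchronize after a violation. We claim no polynomial bound for that time.

**Proof.** *Part i.* Let $v$ and $\delta\ge0$ be $\mathcal F_{k-1}$-measurable, and put $\kappa=4/(\lambda m)$. We claim that

$$P\big(|\alpha_kv+\mathbf w^*\cdot\boldsymbol\xi_k-\theta^*|\le\delta\ \big|\ \mathcal F_{k-1}\big)\le\kappa\delta.\tag{5.4}$$

This is trivial for $\delta\ge m/2$. Otherwise, condition also on $\boldsymbol\xi_k$. The event is impossible if $v=0$. If $v\ne0$, it confines $-\log\alpha_k$ to an interval of length at most $\log\frac{m+\delta}{m-\delta}\le4\delta/m$. The density of $-\log\alpha_k$ is at most $\Lambda\tau\le1/\lambda$, which proves the claim.

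Let $L=E\sum_{k\le K}\ell_k(p^*,y)$. Since $\ell_k(p^*,y^*)=0$, theorem 2 gives $L=\tilde O(K^s)$. At a violation, either $|V_k(\mathbf w^*,y)-\theta^*|\le\delta$ or $\ell_k(p^*,y)>\delta$. The expected number of violations is therefore at most $\kappa\delta K+L/\delta$ for every $\delta>0$. Optimizing $\delta$ gives $2\sqrt{\kappa KL}$.

*Part ii.* Let $Y_0=1$ and $Y_k=1+\alpha_kY_{k-1}$. For any spike train, the potential computed with $\mathbf w^*$ has absolute value at most $2B^2Y_k$ after event $k$. Put $J=4\lambda^{-1}\log K$. By appendix A, $P(Y_k>J)\le2/K$.

After event $k$, start a copy of the target neuron at the potential $\mathbf w^*\cdot\mathbf x_k^+-\rho z_k^+$, formed with the learner's traces. Let $G_k$ be the event that this copy agrees with the teacher at all later events. We first bound $P(G_k\mid\mathcal F_k)$ from below on $\{Y_k\le J\}$.

Let $\epsilon=\lambda/(8\kappa B^2J)\le1$, and suppose that $\alpha_{k+1}\le\epsilon$. Then both potentials at event $k+1$ are within $2B^2J\epsilon<m$ of $\mathbf w^*\cdot\boldsymbol\xi_{k+1}$, so the two neurons agree there. Equal decisions do not increase the distance between their potentials. A first disagreement at $j\ge k+2$ therefore requires the teacher's potential to lie within $4B^2J\epsilon\,\alpha_{k+2}\cdots\alpha_{j-1}$ of $\theta^*$. By equation 5.4, the probability that this ever happens is at most $4\kappa B^2J\epsilon/\lambda=1/2$. Thus

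$$P(G_k\mid\mathcal F_k)\ge\tfrac12\epsilon^{\Lambda\tau}\qquad\text{on }\{Y_k\le J\}.$$

Call $k$ a mismatch if $y_k\ne y_k^*$. Suppose that $k$ is a mismatch, that $G_k$ occurs, and that $j$ is the next mismatch. Strictly between $k$ and $j$, the learner, the teacher, and the copy all agree. So $V_j(\mathbf w^*,y)$ is the potential of the copy, whose decision is $y_j^*\ne y_j$. Hence $j$ is a violation.

Distinct mismatches have distinct successors, and only one mismatch in $[1,K]$ can lack a successor there. It follows that

$$E\,\#\{\text{mismatches}\le K\}\le2+2\epsilon^{-\Lambda\tau}\big(1+E\,\#\{\text{violations}\le K\}\big)\le K^{(1+s)/2+o(1)}.$$

Markov's inequality and the Borel-Cantelli lemma along powers of 2 give the almost sure bound.

*Part iii.* We use the following lemma, which is proved in appendix B.

**Lemma 4.** *Let the target be nondegenerate. For each $\epsilon>0$, there are an integer $M$ and a constant $c>0$ such that for all $k$, all $J\ge1$, and all $p$ with $|p-p^*|\ge\epsilon$,*

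$$E\Big[\sum_{j=k+1}^{k+M}\ell_j(p,y^*)\ \Big|\ \mathcal F_k\Big]\ge c\,J^{-\Lambda\tau}|p-p^*|\qquad\text{on }\{Y_k\le J\}.$$

Apply the lemma with $J$ as in part ii and with $p=p_{k+1}$, which is $\mathcal F_k$-measurable. Replacing $\ell_j(p_{k+1},y^*)$ by $\ell_j(p_j,y^*)$ costs $\tilde O(Mk^{-1/3})$. Summing over $k$ and using theorem 2 gives

$$E\sum_{k\le K}|p_{k+1}-p^*|\,\mathbf 1\big[|p_{k+1}-p^*|\ge\epsilon\big]\le K^{s+o(1)}.$$

Here the events $\{Y_k>J\}$ contribute at most $K^{1/2+o(1)}$, by the Cauchy-Schwarz inequality. As in part ii, the bound also holds almost surely. Since $\epsilon$ is arbitrary,

$$\frac1K\sum_{k\le K}|p_k-p^*|\to0\qquad\text{almost surely}.\tag{5.5}$$

Now take $q=p^*$ in equations 5.2 and 5.3. Then $d_k(q,y^*)=0$, and

$$|\mathbf w_{k+1}-\mathbf w^*|^2\le|\mathbf w_k-\mathbf w^*|^2+2\eta_k(\Gamma_k-\Gamma_{k-1})+\eta_k^2|\boldsymbol\Delta_k|^2.$$

Almost surely, $|\Gamma_k|\le k^{2/3+o(1)}$ and $|\boldsymbol\Delta_k|\le k^{o(1)}$. Since $s>2/3$, the last two terms form convergent series, the first by summation by parts. Subtracting their partial sums from $|\mathbf w_k-\mathbf w^*|^2$ leaves a nonincreasing sequence that is bounded below. Hence $|\mathbf w_k-\mathbf w^*|$ converges, and by equation 5.5 its limit is zero. ∎

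**5.3 The Statistics of STDP Determine the Neuron.** The same cancellation yields a spiking analog of Chow's theorem. One number per synapse, together with the firing rate, identifies the whole transformation.

**Corollary 2.** *Let the input be Poisson, let $p^*$ be nondegenerate, and let $y^p$ be the output of any neuron $p$. If $\boldsymbol\chi_K(y^p)-\boldsymbol\chi_K(y^*)\to0$ and $\nu_K(y^p)-\nu_K(y^*)\to0$, then $p=p^*$.*

**Proof.** Applying equation 4.3 to both neurons and both spike trains gives

$$\begin{aligned}\frac1KE\sum_{k\le K}\big[d_k(p,y^*)+d_k(p^*,y^p)\big]={}&(\mathbf w^*-\mathbf w)\cdot\big(\boldsymbol\chi_K(y^*)-\boldsymbol\chi_K(y^p)\big)\\&-(g_{p^*}-g_p)\big(\nu_K(y^*)-\nu_K(y^p)\big)+O(1/K).\end{aligned}$$

The right side tends to zero. Since $EY_k\le1/\lambda$, we have $P(Y_k\le2/\lambda)\ge1/2$. If $p\ne p^*$, lemma 4 with $J=2/\lambda$ therefore keeps the left side bounded away from zero for large $K$. ∎

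## 6 A Variation: Noisy Neurons and Unshared Inputs

The perceptron rule compares two responses to the same input. Theorem 2 works by matching statistics, and it does not need this comparison.

**Theorem 4.** *Let $W_-=0$. Suppose that the teacher receives its own events $(\alpha_k^*,\boldsymbol\xi_k^*)$, from which its traces are computed. Assume that they have the same distribution as the learner's events, and that the two $k$th events are jointly independent of $\mathcal F_{k-1}$. Then theorem 2 and parts i and iii of theorem 3 remain valid, however the two inputs are coupled.*

**Proof.** The objects $g_p,c_p,h_p$ depend only on the distribution of an event. Each application of lemma 2 involves one spike train and the input belonging to it. Lemma 3 uses only the update rule and the bounds of appendix A, which hold for each input separately. Thus the proof of theorem 2 is unchanged, with the step for $W_-$ omitted. Beyond theorem 2, part i of theorem 3 uses equation 5.4 only for the learner's input, and part iii uses lemma 4 only for the teacher's. ∎

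In particular, the weights converge even if the two inputs are independent.

Theorem 4 also covers neurons with private noise. Add coordinates that carry excitatory and inhibitory Poisson background input, drawn independently for the two neurons. A background event of one neuron is an empty volley for the other. Let the intervals of $\mathcal W$ in these coordinates be single points, equal to the background amplitudes. Clipping then discards the corresponding updates, so the rule needs no traces of the background. The two outputs no longer coincide, but for a nondegenerate target the plastic weights still converge to $\mathbf w^*$.

## 7 Discussion

On Poisson input, an integrate-and-fire neuron can learn from spike timing essentially every transformation that it can implement. The weights need not be bimodal, the inputs need not satisfy a separability criterion, and the ratio of depression to potentiation need not be tuned. These were the three restrictions in the analysis of Legenstein et al. (2005). Removing them takes reversed plasticity at the neuron's own spikes and an adaptive threshold, so the rule differs from the clamped STDP of their conjecture. Proposition 2 shows that no clamped and local rule can do the same.

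The reason for convergence is a property of the neuron. Its firing rule exactly solves a control problem whose reward is affine in the weights, and the coefficient of each weight is the quantity that STDP measures at that synapse. This singles out a causal window whose time constant equals that of the membrane. It also ties the pairing scheme to the reset: all pairs for reset by subtraction, and pairs within one interspike interval for reset to a fixed potential.

Our proofs rely on these two matchings and on the independence of successive input events. They do not cover synaptic currents of finite duration, short-term synaptic dynamics, or an absolute refractory period. Proposition 1 shows that some assumption on the temporal structure of the input is necessary. It remains open how much temporal correlation can be tolerated, and whether the exponents in theorems 2 and 3 can be improved.

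## Appendix A: Details on Growth and Continuity

**A.1 Growth.** Recall that $Y_0=1$ and $Y_k=1+\alpha_kY_{k-1}$. By induction, $EY_k\le1/\lambda$. Moreover, $Ee^{\lambda Y_k/4}\le2$. Indeed, the inequality $e^{\alpha t}\le1-\alpha+\alpha e^t$ gives the induction step

$$Ee^{\lambda Y_k/4}\le e^{\lambda/4}\big(\lambda+2(1-\lambda)\big)\le2.$$

Hence $P(Y_k>J)\le2e^{-\lambda J/4}$, and a union bound gives $\max_{k\le K+1}Y_k=\tilde O(1)$.

For every spike train, $|\mathbf x_k|\le BY_k$ and $z_k,z_k^+\le Y_k$. The learner's potential satisfies $|v_k|\le2B^2Y_k$. Since $1-\beta_k\ge1-\alpha_k^{1/B}\ge(1-\alpha_k)/B$, the same argument with $\beta_k$ in place of $\alpha_k$ gives $\max_{k\le K+1}|\zeta_k|=\tilde O(1)$. This also bounds $\boldsymbol\Delta_k$.

The threshold increases only if $v_k\ge\theta_k$ and decreases only if $v_k<\theta_k$. Its steps have size at most $B$. Therefore $|\theta_k|\le B+\max_{j\le k}|v_j|$.

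**A.2 Continuity.** Let $\delta=|\theta-\theta'|+B|\mathbf w-\mathbf w'|$. We show that for every integer $T\ge1$,

$$|h_p(v)-h_{p'}(v)|\le T(T+1)\,\delta+|v|\,(T+1/\lambda)\,e^{-\lambda T}.\tag{A.1}$$

Fix the input and an index $t$ with $A_t>0$, and put $\sigma=\delta Y_t/A_t$. The ratio $Y_j/A_j$ is nondecreasing in $j$. So for all $j\le t$ and all initial potentials $v'$,

$$|U_j(p',v')-U_j(p,v')|\le\delta Y_j\le A_j\sigma.$$

By lemma 1, both $N_t(p',v')$ and $N_t(p,v')$ lie between $N_t(p,v'-\sigma)$ and $N_t(p,v'+\sigma)$. The function $N_t(p,\cdot)$ is nondecreasing, with values in $[0,t+1]$. The integral of $|N_t(p',\cdot)-N_t(p,\cdot)|$ between $0$ and $v$ is therefore at most $(t+1)\min\{2\sigma,|v|\}$.

Terms with $A_t=0$ contribute nothing to equation 4.4. Using $EY_t\le1/\lambda$, we obtain

$$|h_p(v)-h_{p'}(v)|\le\lambda\sum_{t\ge0}(t+1)\min\{2\delta/\lambda,\ |v|(1-\lambda)^t\}.$$

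Taking the first entry for $t<T$ and the second for $t\ge T$ proves equation A.1.

Now choose $T=\lceil2\lambda^{-1}\log K\rceil$. Since $h_p(0)=0$ and $h_p$ is $(1/\lambda)$-Lipschitz, the function $(p,v)\mapsto h_p(v)$ is tame. By their definitions, so are $H_p(v)$ and $g_p$.

## Appendix B: Proof of Lemma 4

A *pattern* is a finite sequence of possible volleys with decay factors in $(0,1)$, presented to the target at rest. We first show that for each $p\ne p^*$, there is a pattern on which the target's potential never equals $\theta^*$ and on which $p$ has positive loss.

Choose a possible volley $\boldsymbol\xi^\circ$ with $\mathbf w^*\cdot\boldsymbol\xi^\circ>0$, and build a pattern in three stages.

1. Repeat $\boldsymbol\xi^\circ$ with a decay factor close to 1 until the target first fires, at event $i$. Choose the factor so that no potential equals $\theta^*$.
2. Present $n$ possible volleys that form a basis. Take their decay factors so small that the potential stays strictly below $\theta^*$.
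3. Repeat $\boldsymbol\xi^\circ$ rapidly until the potential next reaches or exceeds $\theta^*$, at event $l$. Then decrease $\alpha_l$ until it equals $\theta^*$. This is possible because $\mathbf w^*\cdot\boldsymbol\xi^\circ<\theta^*$.

Small changes of the decay factors leave the spikes before $l$ unchanged. With $\pi_j=\alpha_{j+1}\cdots\alpha_l$, the final traces are

$$(\mathbf x_l,z_l)=\pi_i(\mathbf x_i^+,1)+\sum_{i<j\le l}\pi_j(\boldsymbol\xi_j,0).$$

The coefficients $\pi_i,\dots,\pi_{l-1}$ can be varied independently, and the vectors they multiply span $\mathbb R^{n+1}$. So $(\mathbf x_l,z_l)$ ranges over a neighborhood of a zero of the affine function

$$f^*(\mathbf x,z)=\mathbf w^*\cdot\mathbf x-\rho z-\theta^*.$$

Let $f$ be the corresponding function for $p$. Suppose that $ff^*\ge0$ throughout this neighborhood. Then $f$ vanishes on a relatively open part of the hyperplane $f^*=0$, so it is a multiple of $f^*$. Both functions have the coefficient $-\rho\ne0$ for $z$, and hence $p=p^*$. For $p\ne p^*$, some nearby pattern therefore has $ff^*<0$ at its last event, as required.

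On this pattern, the loss stays bounded away from zero under small changes of $p$ and of the decay factors, and in the presence of small traces left over from earlier input. By compactness, finitely many patterns serve all $p$ on the sphere $|p-p^*|=\epsilon$. Let $M$ be their maximal length.

On $\{Y_k\le J\}$, the leftover traces at event $k+1$ are small enough if $\alpha_{k+1}\le c'/J$, for a constant $c'\in(0,1)$. This has probability $(c'/J)^{\Lambda\tau}$. Independently, the volleys and the remaining decay factors match the required pattern closely enough with probability bounded below. This proves the lemma on the sphere.

Finally, $\ell_j(p,y^*)$ is convex in $p$ and vanishes at $p^*$. It therefore grows at least linearly along each ray from $p^*$, which extends the bound to all $p$ with $|p-p^*|\ge\epsilon$. ∎

## References

Abbeel, P., & Ng, A. Y. (2004). Apprenticeship learning via inverse reinforcement learning. In *Proceedings of the 21st International Conference on Machine Learning*.

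Albers, C., Westkott, M., & Pawelzik, K. (2013). Perfect associative learning with spike-timing-dependent plasticity. In *Advances in Neural Information Processing Systems, 26* (pp. 1709–1717).

Albers, C., Westkott, M., & Pawelzik, K. (2016). Learning of precise spike times with homeostatic membrane potential dependent synaptic plasticity. *PLoS ONE*, *11*(2). arXiv:1407.6525.

Balduzzi, D., & Besserve, M. (2012). Towards a learning-theoretic analysis of spike-timing dependent plasticity. In *Advances in Neural Information Processing Systems, 25*. arXiv:1209.5549.

Benveniste, A., Métivier, M., & Priouret, P. (1990). *Adaptive algorithms and stochastic approximations*. Berlin: Springer.

Boerlin, M., Machens, C. K., & Denève, S. (2013). Predictive coding of dynamical variables in balanced spiking networks. *PLoS Computational Biology*, *9*(11), e1003258.

Chow, C. K. (1961). On the characterization of threshold functions. In *Proceedings of the Symposium on Switching Circuit Theory and Logical Design* (pp. 34–38).

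Legenstein, R., Naeger, C., & Maass, W. (2005). What can a neuron learn with spike-timing-dependent plasticity? *Neural Computation*, *17*, 2337–2382.

Memmesheimer, R.-M., Rubin, R., Ölveczky, B. P., & Sompolinsky, H. (2014). Learning precisely timed spikes. *Neuron*, *82*, 925–938.

Paninski, L., Pillow, J. W., & Simoncelli, E. P. (2004). Maximum likelihood estimation of a stochastic integrate-and-fire neural encoding model. *Neural Computation*, *16*, 2533–2561.

Pfister, J.-P., Toyoizumi, T., Barber, D., & Gerstner, W. (2006). Optimal spike-timing-dependent plasticity for precise action potential firing in supervised learning. *Neural Computation*, *18*, 1318–1348.

Ponulak, F. (2006). *ReSuMe: Proof of convergence* (Tech. Rep.). Poznań University of Technology.

Ponulak, F., & Kasiński, A. (2010). Supervised learning in spiking neural networks with ReSuMe: Sequence learning, classification, and spike shifting. *Neural Computation*, *22*, 467–510.

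Rosenblatt, F. (1962). *Principles of neurodynamics*. Washington, DC: Spartan Books.

Rubin, R., & Sompolinsky, H. (2022). *Temporal support vectors for spiking neuronal networks*. arXiv:2205.14544.

Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, *25A*, 287–298.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning* (pp. 928–936).
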